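# WHEN CLIENT HETEROGENEITY HAS ONLY A SECOND-ORDER COST FOR FEDERATED SOFTMAX HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For softmax heads on frozen features, neither feature heterogeneity nor label heterogeneity alone harms local SGD at first order. We determine the worst-case long-run excess loss, up to universal constants, from three population quantities: the maximal correlation $\rho$ between client and input, the label information $I_{\rm cl}$ that the client adds to the input, and the misspecification $K$ of the head. For a normalized local horizon $\tau$, client drift costs $\rho^2V+V^2$, where $V=\tau^2(I_{\rm cl}+\rho^2K)$. Local stochastic accumulation enters only through its square, under arbitrary heterogeneity. No term depends on the condition number, and three-class constructions attain every term. These results sharpen a recent federated recoverability theorem and supply the drift lemma it leaves open. We also give finite-round bounds for the last iterate that need no ridge penalty and hold with high probability. The analysis rests on an exact identity: the averaged local gradient is an inexact gradient whose error is the KL divergence between an ensemble of local predictors and their parameter average.

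## 1 INTRODUCTION

Federated averaging (McMahan et al., 2017) lets clients take several gradient steps between communications, which biases the returned predictor. Anonymous (2026) shows that this bias matters for capacity selection. To certify that a shared or prior-aware head is sufficient, one adds a training-quality bound to an exact population gap. The main theorem of that work, its Theorem 6, provides such a bound for local SGD on frozen affine heads.

That bound is much less precise than the gaps it accompanies. Each persistent term is multiplied by the condition number. Its drift envelope contains a squared localization radius, as well as the class-conditional domain dependence $G_{\rm cond}$, which can be large when domains carry no label information. Its high-probability form pays a factor $1/\delta$. We therefore ask: which properties of the population determine the loss caused by local steps, and at what order?

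The answer separates two effects. Label disagreement pushes local models apart. These displacements cancel to first order under averaging, unless the input reveals which client it came from. The leading cost is thus a product of two heterogeneities. Our contributions are:

1. We prove an exact identity for the averaged local gradient. We also bound gradient disagreement by exact population gaps, replacing $G_{\rm cond}$ by the prior-aware residual $J_{\rm PA}$.
2. We derive a recoverability bound whose drift and local-noise terms are both second order and free of the condition number. Its finite-round form allows zero ridge. The confidence level enters logarithmically and only through the aggregated noise.
3. We prove matching long-run lower bounds for shared, prior-aware, and full domain-aware heads.

## 2 RELATED WORK

**Local SGD under heterogeneity.** Standard analyses charge a consensus error that is linear in the gradient variance and in the squared gradient disagreement (Khaled et al., 2020; Koloskova et al., 2020; Woodworth et al., 2020). After tuning, this gives terms of order $T^{-2/3}$ in the number of rounds. These terms are unavoidable for general smooth convex losses (Glasgow et al., 2022; Patel et al., 2024), and they persist under Hessian similarity (Patel et al., 2026). Wang (2026) finds the exact worst-case parameter bias for quadratics under a gradient-disagreement budget. We instead use the structure of log-loss, which permits smaller errors than these general classes do.

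**Higher-order bias.** With Lipschitz Hessians, Yuan & Ma (2020) and Patel et al. (2024; 2025) obtain fourth-order terms and, in the heterogeneous case, products of gradient and Hessian disagreement. Mangold et al. (2025) and Tang & Peng (2026) expand the stationary bias. These are the closest results, and the observation that bias involves both kinds of disagreement is theirs. They convert gradient bias into error through strong convexity or an inverse Hessian. We avoid that conversion, express the result through information quantities, and prove it sharp.

**Last iterates and confidence.** We use the inexact-gradient viewpoint of Devolder et al. (2014) and the moving comparator of Zamani & Glineur (2023), which Liu & Zhou (2024) adapted to high-probability bounds. Conditioning local paths on the start of a round follows Wang et al. (2022), and our derivative estimates are in the spirit of Bach (2010). Zhu et al. (2026) prove high-probability federated bounds for a method with one update per round. Ours cover ordinary local SGD.

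## 3 CLIENT-INFORMATION FRAMEWORK

### 3.1 Problem Setting and Heads

We use the setting of Anonymous (2026). A sample has a frozen representation $Z$ with $\|Z\|\le B$, a label $Y\in[C]$, a finite observed context $D$, and a client $U\in[M]$ with $\mathbb P(U=u)=\omega_u>0$. Let $P_u$ be the law given $U=u$. Each head sees an input $X$:

| Family $A$ | Input $X$ | Logits | $b^2$ |
|---|---|---|---|
| Shared (Sh) | $Z$ | $WZ+\beta$ | $B^2+1$ |
| Prior-aware (PA) | $(Z,D)$ | $WZ+\beta+\beta_D$ | $B^2+2$ |
| Full domain-aware (Dom) | $(Z,D)$ | $W_DZ+\beta_D$ | $B^2+1$ |

In each case $h_\theta(\cdot\mid X)=\operatorname{softmax}(\Phi(X)\theta)$ with $\|\Phi(X)\|_{\rm op}\le b$. For a ridge level $\lambda\ge0$, define

$$F_u(\theta)=\mathbb E_{P_u}[-\log h_\theta(Y\mid X)]+\tfrac\lambda2\|\theta\|^2,\qquad F=\sum_u\omega_uF_u .$$

Let $F^\star=\inf F$ and $\Delta(\theta)=F(\theta)-F^\star$, and let $R\le F$ be the unregularized risk. All these objectives are smooth with constant $L:=b^2/2+\lambda$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal numerical constants only.

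### 3.2 Population Quantities and Upper Controls

**Definition 1 (Client quantities).** The *client label information* and the *misspecification* are

$$I_{\rm cl}:=I(Y;U\mid X),\qquad K:=F^\star-H(Y\mid X)\ge0 .$$

The *maximal correlation* $\rho\in[0,1]$ (Rényi, 1959) is the norm of the map $g\mapsto\mathbb E[g(U)\mid X]$ on centered square-integrable functions.

The adjoint map has the same norm. Hence, for centered $g$, scalar or vector valued,

$$\mathbb E\|\mathbb E[g(U)\mid X]\|^2\le\rho^2\mathbb E\|g(U)\|^2,\qquad \mathbb E\|\mathbb E[g(X)\mid U]\|^2\le\rho^2\mathbb E\|g(X)\|^2. \tag{1}$$

We have $\rho=0$ exactly when all clients share an input law, and $I_{\rm cl}=0$ exactly when they share a conditional label law.

**Proposition 2 (Gradient disagreement).** *For every $\theta$,*

$$\Big(\sum_u\omega_u\|\nabla F_u(\theta)-\nabla F(\theta)\|^2\Big)^{1/2}\le b\Big(\sqrt{I_{\rm cl}}+\rho\sqrt{\min\{2,K+\Delta(\theta)\}}\Big).$$

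We next recall the reference risks of Anonymous (2026). The shared reference is $H(Y\mid Z)$. The prior-aware reference is the risk of the predictor proportional to $p(y\mid z)p(y\mid d)/p(y)$. It equals $H(Y\mid Z,D)+J_{\rm PA}$, where $J_{\rm PA}\le G_{\rm cond}:=I(Z;D\mid Y)$. For Dom we use $H(Y\mid Z,D)$. Denote these risks by $R_A^{\rm ref}$, and set $\alpha_A=[F^\star-R_A^{\rm ref}]_+$.

**Proposition 3 (Control by the exact gaps).** *For the shared head,*

$$I_{\rm cl}\le I(Y;D\mid Z)+I(Y;U\mid Z,D),\qquad K=\alpha_{\rm Sh}.$$

*For the other two heads $I_{\rm cl}=I(Y;U\mid Z,D)$, with $K\le J_{\rm PA}+\alpha_{\rm PA}$ for PA and $K=\alpha_{\rm Dom}$ for Dom. If moreover $Z\perp U\mid(Y,D)$, then $I(Y;U\mid Z,D)=I(Y;U\mid D)-I(Z;U\mid D)$.*

Anonymous (2026) notes that replacing $G_{\rm cond}$ by $J_{\rm PA}$ in the drift envelope would need a further lemma. Propositions 2 and 3 provide it. Only the last identity uses the factorization assumed there.

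### 3.3 Exact Ensemble Identity

**Proposition 4 (Averaged gradient and ensemble).** *Let $\Theta$ be a bounded random parameter that is independent of $(X,Y)$ given $U$. Put*

$$\bar\theta=\mathbb E\Theta,\qquad G=\mathbb E\nabla F_U(\Theta),\qquad \bar h(\cdot\mid X)=\mathbb E[h_\Theta(\cdot\mid X)\mid X].$$

*Then, for every $w$,*

$$F(w)=F(\bar\theta)+\langle G,w-\bar\theta\rangle+\tfrac\lambda2\|w-\bar\theta\|^2+\mathbb E\,\mathrm{KL}(\bar h\,\|\,h_w)-\mathbb E\,\mathrm{KL}(\bar h\,\|\,h_{\bar\theta}). \tag{2}$$

When $\Theta$ is the local model of client $U$, the ensemble $\bar h$ weights each client by its posterior probability given the input. The last term of Eq. (2) is the only loss relative to a true gradient, and it does not depend on $w$. The ensemble can be much closer to $h_{\bar\theta}$ than any of its members.

## 4 FEDERATED RECOVERABILITY

**Protocol and conditions.** Start from a deterministic $\theta_0$. In round $t$, each client sets $\theta_{u,0}=\theta_t$ and takes $E$ stochastic gradient steps of size $\gamma$. The server then sets $\theta_{t+1}=\sum_u\omega_u\theta_{u,E}$. We keep the step-size condition of Anonymous (2026), with the explicit $L$ above:

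$$\gamma LE\le\tfrac16,\qquad \tau:=\gamma L(E-1),\qquad q:=1-\gamma\lambda .$$

**Assumption 1 (Batch gradients).** Each step of client $u$ uses the gradient of the regularized log-loss under a random probability measure with mean $P_u$. These batches are independent across clients and steps, with a law depending only on $u$. At every $\theta$, the gradient noise has second moment at most $\sigma_u^2$.

This covers exact gradients, soft labels, and minibatches of $m_u$ independent samples, for which $\sigma_u^2=2b^2/m_u$ is valid. Unregularized gradients have norm at most $\sqrt2b$, so we always take $\sigma_u^2\le2b^2$.

**Components of the bound.** Define

$$\sigma_{\rm agg}^2=\sum_u\omega_u^2\sigma_u^2,\qquad S=\tau\gamma\Big(\sum_u\omega_u\sigma_u^4\Big)^{1/2},\qquad V(\bar K)=\tau^2(I_{\rm cl}+\rho^2\bar K),$$

$$\mathcal B(\bar K)=\gamma\sigma_{\rm agg}^2+S^2+\rho^2V(\bar K)+V(\bar K)^2. \tag{3}$$

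For $T$ rounds, let $\kappa_T=\gamma L\sum_{i=0}^{ET-1}q^i\le\min\{T,L/\lambda\}$ and $\Lambda_T=\log(1+\kappa_T)$. The transient is

$$\mathcal T_T=\min\Big\{2q^{ET}\Delta(\theta_0),\ \inf_w\Big[\Delta(w)+\frac{\|\theta_0-w\|^2}{2\gamma ET}\Big]\Big\}.$$

**Theorem 5 (Sharp federated recoverability).** *Under the preceding conditions, the following hold for each family.*

*(a) If $\lambda>0$, then $\mathbb E\Delta(\theta_T)$ converges, and*

$$\lim_{T\to\infty}\mathbb E\Delta(\theta_T)\lesssim\mathcal B(K).$$

*(b) There is a universal $c_0$ such that, for all $\lambda\ge0$ and $T\ge1$,*

$$\mathbb E\Delta(\theta_T)\lesssim(1+\kappa_T)^{\chi}\big(\mathcal T_T+\Lambda_T\mathcal B(\bar K)\big)$$

*for both $(\chi,\bar K)=(0,1)$ and $(\chi,\bar K)=(\min\{\frac13,c_0\rho^4\tau^2\},K)$.*

**Corollary 6 (High-probability recoverability).** *Suppose client $u$ uses minibatches of $m_u$ independent samples, and set $\sigma_u^2=2b^2/m_u$. For either pair in Theorem 5(b) and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

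$$\Delta(\theta_T)\lesssim(1+\kappa_T)^{\chi}\Big(\mathcal T_T+\Lambda_T\mathcal B(\bar K)+\gamma\sigma_{\rm agg}^2\log\frac2\delta\Big).$$

Since $R(\theta_T)-R_A^{\rm ref}\le\alpha_A+\Delta(\theta_T)$, adding $\alpha_A$ turns this into a training-quality envelope for the sequential certificates of Anonymous (2026).

**Comparison with the earlier theorem.** Write $\kappa=L/\lambda$, and let $\mathfrak Z$ be the gradient-disagreement envelope used there. Up to constants, the persistent terms compare as follows.

| Component | Anonymous (2026), Theorem 6 | Theorem 5(a) |
|---|---|---|
| Aggregated noise | $\kappa\gamma\sigma_{\rm agg}^2$ | $\gamma\sigma_{\rm agg}^2$ |
| Local accumulation | $\kappa\sum_u\omega_u\,\tau\gamma\sigma_u^2$ | $\sum_u\omega_u(\tau\gamma\sigma_u^2)^2$ |
| Client drift | $\kappa\tau^2\mathfrak Z/L$ | $\tau^2\rho^2I_{\rm cl}+\tau^2\rho^4K+V(K)^2$ |

Here $\tau\gamma\sigma_u^2\le1/9$, so squaring is always a gain. If clients share an input law, drift is $O(\tau^4I_{\rm cl}^2)$. If they share a conditional label law and $K\le1$, it is $O(\tau^2\rho^4K)$, which vanishes with the misspecification.

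The pair $(0,1)$ in Theorem 5(b) also gives a rate without ridge.

**Corollary 7 (Rate without ridge).** *Let $\lambda=0$, $\omega_u=1/M$, and $\sigma_u=\sigma$. Suppose $F$ has a minimizer $\theta^\star\ne\theta_0$. Put $d_0=L\|\theta_0-\theta^\star\|^2$ and $\Gamma=I_{\rm cl}+\rho^2$. Some admissible step size gives*

$$\frac{\mathbb E\Delta(\theta_T)}{\log(1+T)}\lesssim\frac{d_0}T+\sqrt{\frac{d_0\sigma^2}{LMET}}+(\rho^2\Gamma)^{1/3}\Big(\frac{d_0}T\Big)^{2/3}+\Big(\Gamma+\frac{\sigma^2}{LE}\Big)^{2/5}\Big(\frac{d_0}T\Big)^{4/5}.$$

**Comparison with general-purpose rates.** In the tight rate for smooth convex losses (Koloskova et al., 2020; Patel et al., 2024), the last two terms are replaced by $(\zeta_\star^2/L+\sigma^2/(LE))^{1/3}(d_0/T)^{2/3}$. Here $\zeta_\star^2$ is the squared disagreement at the optimum, which Proposition 2 bounds by $O(L\Gamma)$. For softmax heads, the local-noise exponent thus improves from $2/3$ to $4/5$ under any heterogeneity. The remaining $T^{-2/3}$ term vanishes with $\rho$.

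With ridge, and $\gamma$ of order $1/(\lambda ET)$ up to logarithms, our drift and local-noise terms scale as $\lambda^{-2}T^{-2}$ and $\lambda^{-4}T^{-4}$. The higher-order bounds of Patel et al. (2024) scale as $\lambda^{-3}T^{-2}$ and $\lambda^{-5}T^{-4}$. Their results do allow longer local phases, and their Hessian-disagreement parameter can be much smaller than $\rho L$.

## 5 CONTROLLED CONSTRUCTIONS

We test Eq. (3) on three explicit populations, which isolate label disagreement, misspecification, and gradient noise.

**Theorem 8 (Matching lower bound).** *Fix a family, $C=3$, and $B^2=2$ (or $B^2=3$ for PA). Fix an even $M$ with equal weights, $\lambda\in[0,1]$, and $\gamma,E$ with $\gamma LE\le1/6$. For any $\rho_0,I_0,K_0,\sigma\in[0,1]$, there are a population and batches satisfying Assumption 1 with*

$$\rho\le\rho_0,\qquad I_{\rm cl}\le I_0,\qquad K\le K_0,\qquad\sigma_u=\sigma,$$

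*for which local SGD from $\theta_0=0$ satisfies*

$$\liminf_{T\to\infty}\mathbb E\Delta(\theta_T)\gtrsim\frac{\gamma\sigma^2}M+(\tau\gamma\sigma^2)^2+\rho_0^2V_0+V_0^2,\qquad V_0=\tau^2(I_0+\rho_0^2K_0).$$

For every $\lambda\in(0,1]$, Theorems 5(a) and 8 therefore determine the worst-case long-run error over this class up to universal constants.

## 6 CONCLUSION

On frozen softmax heads, the cost of local steps is governed by the divergence between an ensemble and its parameter average. This makes drift second order in client heterogeneity and local accumulation second order in the noise variance, and both orders are sharp.

The results assume full participation and $\gamma LE\le1/6$. When the input nearly identifies the client, $\rho$ is close to one and the product form gives no gain, although the other improvements remain. We have not optimized constants, and we do not claim that the finite-round factors or the rate in Corollary 7 are optimal. Longer local phases and data-based estimates of $\rho$ and $I_{\rm cl}$ remain open.

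## A PROOFS FOR THE FRAMEWORK

We abbreviate $\Phi=\Phi(X)$ and $h_\theta=h_\theta(\cdot\mid X)$.

### A.1 Proof of Proposition 2

A difference of probability vectors sums to zero, so its largest absolute entry is at most half its $\ell_1$ norm. Together with Pinsker's inequality, this gives

$$\|p-p'\|^2\le\tfrac12\|p-p'\|_1^2\le\min\{2,\mathrm{KL}(p\,\|\,p')\}.$$

Set $g=\Phi^\top(h_\theta-p(\cdot\mid X))$ and $g'=\Phi^\top(p(\cdot\mid X)-p(\cdot\mid X,U))$. Then $\mathbb Eg'=0$, and

$$\nabla F_U(\theta)-\nabla F(\theta)=\mathbb E[g'\mid U]+\mathbb E[g-\mathbb Eg\mid U].$$

By Jensen's inequality, the first term has second moment at most $b^2I_{\rm cl}$. Since $g$ is a function of $X$, Eq. (1) bounds the second moment of the other term by

$$\rho^2\mathbb E\|g\|^2\le\rho^2b^2\min\{2,R(\theta)-H(Y\mid X)\}.$$

Use $R(\theta)-H(Y\mid X)\le K+\Delta(\theta)$ and Minkowski's inequality. ∎

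### A.2 Proof of Proposition 3

The claims about $K$ follow from the definitions. The chain rule gives $I(Y;U\mid Z)\le I(Y;D\mid Z)+I(Y;U\mid Z,D)$. Under the factorization, the two expansions of $I(Y,Z;U\mid D)$ give $I(Y;U\mid D)=I(Z;U\mid D)+I(Y;U\mid Z,D)$. ∎

### A.3 Proof of Proposition 4

The calculation applies the Bregman three-point identity (Chen & Teboulle, 1993) to $\bar h$. Let $e_Y$ be the indicator vector of the label. Conditional independence gives

$$G-\lambda\bar\theta=\mathbb E[\Phi^\top(h_\Theta-e_Y)]=\mathbb E[\Phi^\top(\bar h-e_Y)].$$

The vector $\bar h-e_Y$ sums to zero, and $\Phi(w-\bar\theta)$ differs from $\log h_w-\log h_{\bar\theta}$ by a constant vector. Hence

$$\begin{aligned}\langle G-\lambda\bar\theta,w-\bar\theta\rangle&=\mathbb E\langle\bar h-e_Y,\log h_w-\log h_{\bar\theta}\rangle\\&=\mathbb E\,\mathrm{KL}(\bar h\|h_{\bar\theta})-\mathbb E\,\mathrm{KL}(\bar h\|h_w)+R(w)-R(\bar\theta).\end{aligned}$$

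Expanding $\frac\lambda2\|w\|^2$ around $\bar\theta$ completes the proof. ∎

## B PROOFS FOR FEDERATED RECOVERABILITY

### B.1 Preliminaries

For $s\in\mathbb R^C$, let $\operatorname{osc}(s)=\max_ys_y-\min_ys_y$. Then $\operatorname{osc}(\Phi d)^2\le2b^2\|d\|^2\le4L\|d\|^2$ for every $d$. Under any probability vector, the entries of $s$ have variance at most $\operatorname{osc}(s)^2/4$. So every population or batch objective has Hessian eigenvalues in $[\lambda,L]$. We use three standard facts:

- **(P1)** Every exact or batch gradient step is a $q$-Lipschitz map.
- **(P2)** Every such step has the form $\theta\mapsto q\theta-\gamma g$ with $\|g\|\le\sqrt2b$.
- **(P3)** $\|\nabla F\|^2\le2L\Delta$, so $\sqrt\Delta$ is $\sqrt{L/2}$-Lipschitz.

In B.1–B.3, fix a round and condition on $\theta_t$. Define

$$\mu_{u,j}=\mathbb E\theta_{u,j},\qquad\bar\theta_j=\sum_u\omega_u\mu_{u,j},\qquad G_j=\sum_u\omega_u\mathbb E\nabla F_u(\theta_{u,j}).$$

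Then $\bar\theta_0=\theta_t$ and $\bar\theta_{j+1}=\bar\theta_j-\gamma G_j$. A $q$-Lipschitz map multiplies variance by at most $q^2$, as one sees by writing the variance with an independent copy. Thus (P1) and unbiasedness give

$$\mathbb E\|\theta_{u,j}-\mu_{u,j}\|^2\le\gamma^2\sigma_u^2\sum_{i<j}q^{2i}. \tag{4}$$

For $j<E$, this is at most $S_u/L$, where $S_u:=\tau\gamma\sigma_u^2\le1/9$. Note that $S^2=\sum_u\omega_uS_u^2$.

Apply Proposition 4 to $\Theta=\theta_{U,j}$, with $(X,Y,U)$ drawn independently of training. Call the resulting ensemble $\bar h_j$, and set

$$\varepsilon_j=\mathbb E\,\mathrm{KL}(\bar h_j\,\|\,h_{\bar\theta_j}),\qquad v_j=L\sum_u\omega_u\|\mu_{u,j}-\bar\theta_j\|^2 .$$

### B.2 Ensemble Error and Dispersion

**Lemma 9 (Ensemble error).** *For $j<E$,*

$$\sqrt{\varepsilon_j}\le8S+\min\big\{7\rho\sqrt{v_j}+8v_j,\ \tfrac65\sqrt{v_j}\big\}.$$

*Proof.* By (P2), the points $\theta_{u,j}$, $\mu_{u,j}$ and $\bar\theta_j$ lie in the ball with center $q^j\theta_t$ and radius $\sqrt2b\gamma j$. Drop the index $j$. Any difference $d$ of two points of this ball satisfies $L\|d\|^2\le16\tau^2\le4/9$, so $\operatorname{osc}(\Phi d)\le4/3$. On the ball, therefore,

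$$r_\theta(X,y):=h_\theta(y\mid X)/h_{\bar\theta}(y\mid X)\le e^{4/3}<4 .$$

With $s=\Phi d$, the second derivative of $r_\theta$ in direction $d$ is

$$r_\theta\big[(s_y-\langle h_\theta,s\rangle)^2-\operatorname{Var}_{h_\theta}(s)\big].$$

Its absolute value is at most $4\operatorname{osc}(s)^2\le16L\|d\|^2$. So first-order Taylor remainders within the ball are at most $8L\|d\|^2$.

Define $\|g\|_*^2=\mathbb E\sum_yh_{\bar\theta}(y\mid X)g(X,y)^2$. Because KL is at most the chi-square divergence, $\sqrt\varepsilon\le\|\mathbb E[r_\Theta\mid X]-1\|_*$.

*Removing the noise.* Expand around $\mu_u$ and average over the training noise. The linear term vanishes, so for every $(X,y)$,

$$|\mathbb E\,r_{\theta_u}-r_{\mu_u}|\le8S_u. \tag{5}$$

Hence $\sqrt\varepsilon\le8S+\|g\|_*$, where $g=\mathbb E[r_{\mu_U}\mid X]-1$.

*First bound on $g$.* Put $d_u=\mu_u-\bar\theta$ and $v(u)=L\|d_u\|^2\le4/9$. Then $\mathbb Ed_U=0$ and $\mathbb Ev(U)=v$. Expand around $\bar\theta$. By Eq. (1), the linear part of $g$ has squared norm

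$$\mathbb E\operatorname{Var}_{h_{\bar\theta}}\big(\Phi\,\mathbb E[d_U\mid X]\big)\le L\,\mathbb E\|\mathbb E[d_U\mid X]\|^2\le\rho^2v .$$

The remainder is at most $8\,\mathbb E[v(U)\mid X]$ in absolute value. By Eq. (1) again, its norm is at most

$$8\big(v+\rho\sqrt{\mathbb Ev(U)^2}\big)\le8v+\tfrac{16}3\rho\sqrt v .$$

Thus $\|g\|_*\le7\rho\sqrt v+8v$.

*Second bound on $g$.* Fix $X$ and $u$, and let $\psi(a)=\log\sum_yh_{\bar\theta}(y)e^{a(\Phi d_u)_y}$. Since $\psi''\le v(u)\le4/9$,

$$\sum_yh_{\bar\theta}(y)(r_{\mu_u}-1)^2=e^{\psi(2)-2\psi(1)+\psi(0)}-1\le e^{v(u)}-1\le\tfrac43v(u).$$

Jensen's inequality gives $\|g\|_*^2\le\frac43v\le(\frac65)^2v$. ∎

**Lemma 10 (Dispersion of the mean paths).** *For $j<E$,*

$$\sqrt{v_j}\le\sqrt2\,\tau\Big(\sqrt{I_{\rm cl}}+\rho\sqrt{\min\{2,K+\Delta(\theta_t)\}}\Big)+2S .$$

*Proof.* Let $\pi_i$ be gradient descent on $F$ from $\theta_t$ with step $\gamma$, so that $\Delta(\pi_i)\le\Delta(\theta_t)$. Multiplying Eq. (5) by $h_{\bar\theta_i}(y)$ and summing over $y$ gives $\|\mathbb Eh_{\theta_{u,i}}-h_{\mu_{u,i}}\|_1\le8S_u$. Hence

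$$\|\mathbb E\nabla F_u(\theta_{u,i})-\nabla F_u(\mu_{u,i})\|\le8bS_u .$$

By (P1),

$$\|\mu_{u,i+1}-\pi_{i+1}\|\le\|\mu_{u,i}-\pi_i\|+\gamma\|\nabla F_u(\pi_i)-\nabla F(\pi_i)\|+8\gamma bS_u .$$

Sum over $i<j$, then apply Minkowski's inequality over clients and Proposition 2. The claim follows because $v_j\le L\sum_u\omega_u\|\mu_{u,j}-\pi_j\|^2$, $\sqrt L\,b\gamma j\le\sqrt2\tau$, and $8\sqrt2\tau\le2$. ∎

### B.3 One Round

Let $\mathcal E=S^2+\rho^2V(\bar K)+V(\bar K)^2$ and $\hat\theta_{t+1}=\bar\theta_E$. Let $Q=q^E$ and $\eta=\gamma\sum_{j<E}q^j\in[\frac56\gamma E,\gamma E]$.

**Lemma 11 (Round inequality).** *There is a universal $c_1$ such that, for both $(c,\bar K)=(0,1)$ and $(c,\bar K)=(\min\{\frac14,3c_1\rho^4\tau^2\},K)$, and for every $w$,*

$$(1-c)\Delta(\hat\theta_{t+1})\le\Delta(w)+\frac{Q\|\theta_t-w\|^2-\|\hat\theta_{t+1}-w\|^2}{2\eta}+O(\mathcal E). \tag{6}$$

*Proof.* Let $\varepsilon=\max_{j<E}\varepsilon_j$.

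*Step 1: size of the error.* We claim that

$$\varepsilon\le O(\mathcal E)+\tfrac c3\Delta(\theta_t). \tag{7}$$

For the first pair, Lemma 10 gives $v_j\lesssim V(1)+S^2$. The first bound of Lemma 9 and $S\le1/9$ then prove the claim.

For the second pair, write $V=V(K)$ and $x^2=\tau^2\rho^2\min\{2,\Delta(\theta_t)\}$. Lemma 10 gives $\sqrt{v_j}\le2\sqrt V+\sqrt2x+2S$. The two bounds of Lemma 9 yield, respectively,

$$\varepsilon\le O(\mathcal E+\rho^2x^2+x^4)\le O(\mathcal E)+c_1\rho^4\tau^2\Delta(\theta_t),$$

$$\varepsilon\le O(V+S^2)+3x^2\le O(V+S^2)+\tfrac1{12}\Delta(\theta_t).$$

The first line defines $c_1$. The second uses Young's inequality and $2(6/5)^2<3$. If $c_1\rho^4\tau^2\le1/12$, the first line is Eq. (7). Otherwise $\rho^4>3/c_1$, so $V\lesssim\rho^2V$ and the second line is Eq. (7).

*Step 2: descent.* By Eq. (2), for all $w$,

$$F(w)\ge F(\bar\theta_j)+\langle G_j,w-\bar\theta_j\rangle+\tfrac\lambda2\|w-\bar\theta_j\|^2-\varepsilon. \tag{8}$$

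Let $e_j=G_j-\nabla F(\bar\theta_j)$. Compare Eq. (8) at $w=\bar\theta_j+e_j/L$ with the smoothness upper bound. This gives $\|e_j\|^2\le2L\varepsilon$. Smoothness and $\langle e_j,G_j\rangle\le\|e_j\|^2+\|G_j\|^2/4$ then give

$$F(\bar\theta_{j+1})\le F(\bar\theta_j)-\tfrac\gamma2\|G_j\|^2+2\gamma L\varepsilon. \tag{9}$$

Combining Eqs. (8) and (9),

$$F(\bar\theta_{j+1})-F(w)\le\frac{q\|\bar\theta_j-w\|^2-\|\bar\theta_{j+1}-w\|^2}{2\gamma}+(1+2\gamma L)\varepsilon .$$

Eq. (9) also gives $F(\bar\theta_E)\le F(\bar\theta_{j+1})+2\gamma L(E-1)\varepsilon$. Average over $j$ with weights $\gamma q^{E-1-j}/\eta$. The distances telescope and $1+2\gamma LE\le4/3$, so

$$\Delta(\bar\theta_E)\le\Delta(w)+\frac{Q\|\theta_t-w\|^2-\|\bar\theta_E-w\|^2}{2\eta}+\tfrac43\varepsilon. \tag{10}$$

*Step 3: absorption.* Let $\Delta_{\max}=\max_{j\le E}\Delta(\bar\theta_j)$. By (P3) and the bound on $e_j$, we have $\|G_j\|\le\sqrt{2L}(\sqrt{\Delta_{\max}}+\sqrt\varepsilon)$. By (P3) again,

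$$\sqrt{\Delta_{\max}}\le\sqrt{\Delta(\bar\theta_E)}+\tfrac16\big(\sqrt{\Delta_{\max}}+\sqrt\varepsilon\big).$$

Rearranging and applying Cauchy–Schwarz gives $\Delta(\theta_t)\le\Delta_{\max}\le\frac32(\Delta(\bar\theta_E)+\varepsilon)$. Since $c\le1/4$, Eq. (7) now gives $\varepsilon\le O(\mathcal E)+\frac47c\,\Delta(\bar\theta_E)$. Substituting into Eq. (10) proves Eq. (6). ∎

### B.4 Proof of Theorem 5

Let $\xi_t=\theta_t-\hat\theta_t$. Given the earlier rounds, $\xi_t$ has mean zero. By Eq. (4) and independence across clients, its conditional second moment is at most $\gamma\eta\sigma_{\rm agg}^2$.

**Part (a).** Let $\theta^\star$ minimize $F$. Then

$$\mathbb E\|\theta_t-\theta^\star\|^2\le\mathbb E\|\hat\theta_t-\theta^\star\|^2+\gamma\eta\sigma_{\rm agg}^2,\qquad\mathbb E\Delta(\theta_t)\le\mathbb E\Delta(\hat\theta_t)+\tfrac1{12}\gamma\sigma_{\rm agg}^2 .$$

Sum Eq. (6) over rounds, using the second pair and $w=\theta^\star$. This gives

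$$\frac1T\sum_{t=1}^T\mathbb E\Delta(\theta_t)\lesssim\frac{\|\theta_0-\theta^\star\|^2}{\eta T}+\mathcal B(K).$$

It remains to show convergence, which follows by contraction as in Mangold et al. (2025). The random round maps are i.i.d. and $Q$-Lipschitz, with $Q<1$. By (P2), they preserve the centered ball of radius $\max\{\|\theta_0\|,\sqrt2b/\lambda\}$, on which $\Delta$ is Lipschitz. Apply the same $T$ maps to $\theta_0$ and to an independent copy of $\theta_1$. This shows that $|\mathbb E\Delta(\theta_{T+1})-\mathbb E\Delta(\theta_T)|$ decays geometrically. The limit therefore exists and equals the limit of the averages.

**Part (b).** Define weights backwards in time:

$$k_T=\eta L,\qquad a_t=\frac{k_{t+1}}{1+k_{t+1}},\qquad k_t=Qa_t\quad(0\le t<T).$$

All $k_t$ are at most $1/6$. Solving $1/k_t=(1+1/k_{t+1})/Q$ gives $k_0=\eta LQ^T/(1+\kappa_T)$. Also $\prod_{t=1}^T(1+k_t)=Q^Tk_T/k_0=1+\kappa_T$. Since $a_t\le\log(1+k_{t+1})$,

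$$\sum_{t<T}a_t\le\Lambda_T,\qquad\sum_{t=1}^Tk_t\le\tfrac76\Lambda_T. \tag{11}$$

For a deterministic $w_0$, set

$$w_{t+1}=(1-a_t)w_t+a_t\hat\theta_{t+1},\qquad\Psi_t=(1-c)\Delta(w_t)+\frac{k_t}{2\eta}\|\theta_t-w_t\|^2 .$$

With $c_0=4c_1$, we have $c/(1-c)\le\chi$ for both pairs. Convexity and Eq. (6) at $w=w_t$ give

$$(1-c)\Delta(w_{t+1})+\frac{a_t}{2\eta}\|\hat\theta_{t+1}-w_t\|^2\le(1+\chi a_t)\Psi_t+a_tO(\mathcal E).$$

By the choice of weights,

$$a_t\|\hat\theta_{t+1}-w_t\|^2=k_{t+1}(1+k_{t+1})\|\hat\theta_{t+1}-w_{t+1}\|^2 .$$

Let $z_t=k_t(\hat\theta_t-w_t)$, which is determined before $\xi_t$ is drawn. Expanding $\theta_{t+1}=\hat\theta_{t+1}+\xi_{t+1}$ yields

$$\Psi_{t+1}\le(1+\chi a_t)\Psi_t+a_tO(\mathcal E)+\frac{2\langle\xi_{t+1},z_{t+1}\rangle-\|z_{t+1}\|^2+k_{t+1}\|\xi_{t+1}\|^2}{2\eta}.$$

Let $\Pi_t=\prod_{s=t}^{T-1}(1+\chi a_s)$, so that $\Pi_t\le\Pi_0\le(1+\kappa_T)^\chi$. Put $\tilde z_t=(\Pi_t/\Pi_0)z_t$, and note that $(\Pi_t/\Pi_0)\|z_t\|^2\ge\|\tilde z_t\|^2$. Unrolling gives

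$$\frac{\Psi_T}{\Pi_0}\le\Psi_0+O(\Lambda_T\mathcal E)+\frac1{2\eta}\sum_{t=1}^T\Big(2\langle\xi_t,\tilde z_t\rangle-\|\tilde z_t\|^2+k_t\|\xi_t\|^2\Big). \tag{12}$$

By Eq. (11), the last term has expectation at most $O(\Lambda_T\gamma\sigma_{\rm agg}^2)$. By (P3),

$$\Delta(\theta_T)\le2\Delta(w_T)+L\|\theta_T-w_T\|^2\le3\Psi_T .$$

It remains to show that $\Psi_0\le\mathcal T_T$. Write $p=q^{ET}$, and choose $w_0$ to minimize the following upper bound on $\Psi_0$:

$$\Delta(w)+\frac{Lp}{2(1+\kappa_T)}\|\theta_0-w\|^2 .$$

Since $\kappa_T\ge\gamma LETp$, the minimum is at most the second expression in $\mathcal T_T$. Taking $w=\theta_0$ bounds it by $\Delta(\theta_0)$, which settles the case $\lambda=0$. If $\lambda>0$, then $\kappa_T=(L/\lambda)(1-p)$. Taking $w=\theta^\star$ and using strong convexity bounds the minimum by $p\Delta(\theta_0)/(1-p)$. Finally, $\min\{1,p/(1-p)\}\le2p$. ∎

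### B.5 Proof of Corollary 6

We use the bounded-differences inequality (McDiarmid, 1989). Suppose a function $g$ of independent variables changes by at most $d_i$ when variable $i$ changes, and let $\nu=\sum_id_i^2$. Then $\mathbb Ee^{g-\mathbb Eg}\le e^{\nu/8}$, and $\mathbb P(g-\mathbb Eg\ge s)\le e^{-2s^2/\nu}$ for $s\ge0$.

Condition on the rounds before $\xi_t$ is drawn. By (P1) and (P2), changing one sample of client $u$ moves $\xi_t$ by at most $2\sqrt2b\gamma\omega_u/m_u$. The squares of these bounds sum to $\nu=4\gamma^2E\sigma_{\rm agg}^2$, and $\mathbb E\|\xi_t\|\le\sqrt\nu/2$.

The exponential bound, applied to a linear function of $\xi_t$, gives

$$\mathbb E\exp\Big(\tfrac2\nu\big(2\langle\xi_t,\tilde z_t\rangle-\|\tilde z_t\|^2\big)\Big)\le1 .$$

The tail bound shows that $N:=\frac2\nu(\|\xi_t\|-\sqrt\nu/2)_+^2$ is stochastically dominated by a unit exponential variable. Since $\|\xi_t\|^2/(2\nu)\le\frac14+\frac N2$, we get $\mathbb Ee^{\|\xi_t\|^2/(2\nu)}\le2e^{1/4}\le e$. As $k_t\le1$, Jensen's inequality gives

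$$\mathbb E\exp\big(k_t\|\xi_t\|^2/(2\nu)\big)\le e^{k_t}.$$

Iterate each of the two displayed bounds over $t$ and apply Markov's inequality. With probability at least $1-\delta$, both

$$\sum_t\big(2\langle\xi_t,\tilde z_t\rangle-\|\tilde z_t\|^2\big)\le\frac\nu2\log\frac2\delta\quad\text{and}\quad\sum_tk_t\|\xi_t\|^2\le2\nu\Big(\frac76\Lambda_T+\log\frac2\delta\Big).$$

Substitute into Eq. (12) and use $\nu/\eta\le5\gamma\sigma_{\rm agg}^2$. ∎

### B.6 Proof of Corollary 7

Write $\vartheta=\gamma LE$ and $\Gamma'=\Gamma+\sigma^2/(LE)$. Theorem 5(b) with the pair $(0,1)$ gives

$$\frac{\mathbb E\Delta(\theta_T)}{\log(1+T)}\lesssim\frac{d_0}{\vartheta T}+\frac{\vartheta\sigma^2}{LME}+\rho^2\Gamma\vartheta^2+\Gamma'^2\vartheta^4 .$$

The claim follows on taking

$$\vartheta=\min\Big\{\frac16,\ \Big(\frac{d_0LME}{\sigma^2T}\Big)^{1/2},\ \Big(\frac{d_0}{\rho^2\Gamma T}\Big)^{1/3},\ \Big(\frac{d_0}{\Gamma'^2T}\Big)^{1/5}\Big\},$$

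where division by zero gives $+\infty$. ∎

## C PROOF OF THEOREM 8

The constructions realize two known mechanisms within softmax heads under information constraints: unequal client curvature (Woodworth et al., 2020) and iterate bias (Glasgow et al., 2022).

### C.1 Three Populations

Take $D$ constant. Each class then has $k$ bias coordinates, where $k=2$ for PA and $k=1$ otherwise. Thus $L=k+\frac12+\lambda\in[\frac32,\frac72]$.

Give half the clients type $\varsigma=+1$ and the rest type $\varsigma=-1$. Let $Z=(\sqrt kZ_1,Z_2)$, where $Z_1$ is a sign with conditional mean $r\varsigma$. Let $\mathbf u$ be uniform on three classes and $\mathbf v=(1,-\frac12,-\frac12)$. Given the input and client, the label law is $\mathbf u$ if $Z_1=-1$ and $\mathbf u+a\mathbf v$ if $Z_1=1$.

**(i) Label disagreement.** Take $r=\rho_0/2$, $g=\sqrt{I_0}/20$, $Z_2=0$, and $a=\varsigma g/(1+r\varsigma)$. Gradients are exact.

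**(ii) Misspecification,** used only when $\rho_0>0$. Take $r=\rho_0/2$ and $g=r\sqrt{K_0}/20$. Let $Z'$ be a copy of $Z_1$ that is independent of it given the client. Let $Z_2=0$ if $Z'=-1$, and let $Z_2$ be an independent fair sign otherwise. Set $a=g(Z'-r^2)/(r(1-r^2))$. Gradients are exact.

**(iii) Noise.** Take $r=g=a=0$ and $Z_2=0$. Each batch is the population with $a$ replaced by $\sigma'\epsilon$, where $\epsilon$ is a fresh fair sign and $\sigma'=\sigma/20$.

Set $\sigma'=0$ in cases (i) and (ii). In all three cases, $(1+r\varsigma)\,\mathbb E[a\mid\varsigma,Z_1=1]=\varsigma g$.

### C.2 Scalar Dynamics and Admissibility

With the bias coordinates appended, the feature vector is $\mathbf e_{Z_1}+Z_2\mathbf e_0$. Here $\mathbf e_\pm=(\pm\sqrt k,0,\mathbf 1_k)$, and $\mathbf e_0$ is the second coordinate vector. These three vectors are orthogonal, and $\|\mathbf e_\pm\|^2=2k$.

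Consider the parameter matrices $\theta(s)=\frac s{3k}\mathbf v\mathbf e_+^\top$. They predict $\mathbf u$ when $Z_1=-1$ and $\mathbf u+\varphi(s)\mathbf v$ when $Z_1=1$, where

$$\varphi(s)=\frac{e^s}{e^s+2}-\frac13 .$$

By the sign symmetry of $Z_2$, the unregularized batch gradient at $\theta(s)$ is

$$\tfrac12\big[(1+r\varsigma)\varphi(s)-\varsigma g-\sigma'\epsilon\big]\mathbf v\mathbf e_+^\top .$$

So all iterates stay on this line. With $\gamma'=3k\gamma/2$, a local step is

$$s\mapsto qs-\gamma'\big[(1+r\varsigma)\varphi(s)-\varsigma g-\sigma'\epsilon\big]. \tag{13}$$

The population gradient vanishes at $\theta=0$, so $F^\star=\log3$. We now check the constraints, using $\mathrm{KL}(\mathbf u+a\mathbf v\,\|\,\mathbf u)\le\frac92a^2$. Since $X$ depends on $U$ only through $\varsigma$, we have $\rho^2=\mathbb E(\mathbb E[\varsigma\mid X])^2$.

- In (i), $\rho=r$. The label is uniform given $X$, so $K=0$. Also $|a|\le\sqrt{I_0}/10$, so $I_{\rm cl}\le I_0$.
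- In (ii), $\rho^2=2r^2/(1+r^2)\le\rho_0^2$. The label law is a function of $X$, so $I_{\rm cl}=0$. Also $|a|\le\sqrt{K_0}/10$, so $K\le K_0$.
- In (iii), $\rho=I_{\rm cl}=K=0$, and the noise has second moment $\frac34k\sigma'^2\le\sigma^2$.

Because $0<\varphi'\le1/4$ and $r\le1/2$, the map in Eq. (13) has slope in $[1-\gamma L,1]$. It preserves $[-\frac12,\frac12]$, since $|\varphi(\pm\frac12)|\ge\frac1{10}$ and $g+\sigma'\le\frac1{20}$. On this interval $\varphi'\ge1/6$ and $\varphi''\ge1/50$. The second derivative of $F(\theta(s))$ is at least $\varphi'(s)/2$, so

$$\Delta(\theta(s))\gtrsim s^2. \tag{14}$$

### C.3 Bias

Within a round, let $\bar s_j$ be the unconditional mean of the client average at step $j$. We show by induction over all steps and rounds that $\bar s_j\le0$ and

$$\bar s_{j+1}\le(1-\gamma L)\bar s_j-c_2\gamma f_j, \tag{15}$$

where $c_2>0$ is universal. Here $f_j=(\gamma jg)^2+r\gamma jg$ in (i) and (ii), and $f_j=\gamma^2\sigma^2j$ in (iii). We use that $qs-\gamma'\varphi(s)\le(1-\gamma L)s$ for $s\le0$.

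In (i) and (ii), let $s_\pm$ be the states of the two types and $d_j=s_+-s_-$, so $d_0=0$. If $d_j\ge0$ and $\bar s_j\le0$, then $s_-\le0$. Therefore

$$\begin{aligned}d_{j+1}&=qd_j-\gamma'(1+r)(\varphi(s_+)-\varphi(s_-))-2\gamma'r\varphi(s_-)+2\gamma'g\\&\ge(1-\gamma L)d_j+2\gamma'g .\end{aligned}$$

Hence $d_j\gtrsim\gamma jg$. Averaging Eq. (13) gives

$$\bar s_{j+1}=q\bar s_j-\frac{\gamma'}2\big[\varphi(s_+)+\varphi(s_-)+r(\varphi(s_+)-\varphi(s_-))\big].$$

The bracket is at least $2\varphi(\bar s_j)+d_j^2/200+rd_j/6$, which proves Eq. (15).

In (iii), all clients have the same marginal law. For one client's state $s_j$, the slope bound gives

$$\operatorname{Var}(s_{j+1})\ge(1-\gamma L)^2\operatorname{Var}(s_j)+\gamma'^2\sigma'^2 .$$

Thus $\operatorname{Var}(s_j)\gtrsim\gamma^2\sigma^2j$, and the same holds conditionally on the start of the round. Now Eq. (15) follows from $\mathbb E\varphi(s_j)\ge\varphi(\bar s_j)+\operatorname{Var}(s_j)/100$.

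Over a full round, Eq. (15) yields

$$|\bar s_E|\ge(1-\gamma LE)|\bar s_0|+\tfrac56c_2\gamma\sum_{j<E}f_j .$$

The server state $s^{(T)}$ therefore satisfies $\liminf_T|\mathbb Es^{(T)}|\gtrsim\frac1E\sum_{j<E}f_j$. By Eq. (14), $\liminf_T\mathbb E\Delta(\theta_T)$ is at least a universal constant times

$$\text{(i)}\ \ \rho_0^2\tau^2I_0+\tau^4I_0^2,\qquad\text{(ii)}\ \ \rho_0^4\tau^2K_0,\qquad\text{(iii)}\ \ (\tau\gamma\sigma^2)^2 .$$

### C.4 Variance and Combination

In (iii), the conditional mean of $s^{(t+1)}$ is a function of $s^{(t)}$ with slope at least $(1-\gamma L)^E$. Clients are conditionally independent. By the law of total variance, for a universal $c_3>0$,

$$\operatorname{Var}(s^{(t+1)})\ge(1-2\gamma LE)\operatorname{Var}(s^{(t)})+c_3\gamma^2\sigma^2E/M .$$

With Eq. (14), case (iii) also gives $\liminf_T\mathbb E\Delta(\theta_T)\gtrsim\gamma\sigma^2/M$.

Finally, since $K_0\le1$ and $\tau\le1$,

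$$\rho_0^2V_0+V_0^2\lesssim\rho_0^2\tau^2I_0+\tau^4I_0^2+\rho_0^4\tau^2K_0 .$$

The worst of the three populations therefore attains a universal fraction of the claimed sum. ∎
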